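# Schrödinger Representations and Feedback Rigidity for Euler–Bernoulli Beam PDEs with Two Boundary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping and extremum seeking designs for the Euler–Bernoulli (EB) beam with a sliding end rest on rewriting the beam as a Schrödinger equation. This paper determines how far that approach extends to other ends. The beam has two inputs at one end. A *connection* is any continuous linear map of smooth states that intertwines two controlled dynamics; it may be nonlocal and may lose derivatives. For the uniform beam with nondegenerate linear end conditions, a 2×2 determinant decides whether a connection with the Schrödinger equation of the same length exists. When it does not, as for clamped and free ends, the beam maps nontrivially to a Schrödinger equation exactly when the latter has at most half its length. The main result is a rigidity theorem for beams with smooth coefficients and a clamped or free end. Two such beams in normal form, with the same length, axial load and end conditions, admit an invertible connection only if their damping and foundation stiffness agree everywhere. Hence no invertible connection turns an undamped beam of this class into a viscously damped one, whatever the other coefficients of the target.

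## I. Introduction

The EB equation models flexible arms, wings and similar slender structures. With position and moment actuation at one end and a sliding condition at the other, the variable $v=u_t-iu_{xx}$ obeys a boundary-controlled Schrödinger equation. Smyshlyaev, Guo and Krstic [1] used this fact to assign any decay rate by backstepping.

Extremum seeking (ES) through a PDE uses such a design to compensate the actuator dynamics [2]. Biazetto, de Andrade, Oliveira and Krstic carried this out for the sliding beam in [3]. They left open whether the beam and the Schrödinger equation can be directly connected under other boundary conditions. Their later paper [4] also treats the sliding end.

Behind this question is a broader one: into which target systems can feedback transform a beam? For scalar heat and Schrödinger equations on an interval, backstepping changes the potential at will [5]. In finite dimensions, a controllable pair $(A,B)$ is always feedback equivalent to $(A-cI,B)$ [6]. Fredholm backstepping extends the latter statement to many PDEs [7]–[9].

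In this paper, we show that a two-input beam with a clamped or free end behaves in the opposite way.

- For smooth coefficients and fixed length, axial load and end conditions, the damping and foundation profiles are complete invariants under invertible connections (Theorem 1). Such a connection cannot create viscous damping, even if the other coefficients may change (Corollary 1).
- For the uniform beam, the question of [3] is answered for all linear end conditions satisfying Assumption 1, including all static ones (Theorem 2).
- No smooth clamped or free beam has a nonzero connection with the Schrödinger equation of its own length. The uniform one has none into the constant-coefficient damped beam used as the target in [1], [3] (Theorem 3).

These results concern transformations that are valid while both inputs remain free, as Volterra transformations are. They do not prevent stabilization by other means.

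The closest earlier results concern transformation operators for ordinary differential equations of order above two. Matsaev [10] and Malamud [11] showed that triangular transformation operators can fail to exist, and that their existence is tied to analyticity of the coefficients. Here triangularity is proved rather than assumed, and the obstruction persists for constant coefficients. Our use of entire functions follows the spirit of Delsarte and Lions [12] and Bennewitz [13]. The final step adapts Carleman's singular weights [14] and the Bukhgeim–Klibanov approach to coefficient uniqueness [15].

Section II gives the models and definitions. Section III derives the structure of a connection and the weighted estimates. Section IV proves the theorems, Section V gives examples, and Section VI concludes.

## II. Problem Formulation

### A. Mathematical Models

Consider, for $x\in[0,\ell]$,
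$$u_{tt}+bu_t+Lu=0,\qquad Lu=u_{xxxx}+(pu_x)_x+qu. \tag{1}$$
The damping $b$, axial load $p$ and foundation stiffness $q$ are real functions in $C^\infty[0,\ell]$. The inputs are $u(t,\ell)$ and $u_{xx}(t,\ell)$. All that matters below is that no condition is imposed at $x=\ell$.

We call (1) a *cantilever* if its end $x=0$ is clamped or free:
$$u=u_x=0, \tag{C}$$
$$u_{xx}=a_1u+a_2u_x,\qquad u_{xxx}+pu_x=a_3u-a_1u_x, \tag{F}$$
with real constants $a_j$. A clamped or free beam with smooth positive density $\rho$ and rigidity $EI$ takes this form in the coordinate $\int_0^x(\rho/EI)^{1/4}$ and the unknown $(\rho^3EI)^{1/8}u$.

We also consider the uniform beam on $[0,1]$ with general end conditions:
$$u_{tt}+u_{xxxx}=0,\qquad B(\partial_t)Ju=0,\qquad Ju=(u,u_x,u_{xx},u_{xxx})^\top\big|_{x=0}. \tag{2}$$
Here $B(s)$ is a real polynomial $2\times4$ matrix with columns $B_0,\dots,B_3$.

**Assumption 1.** $B(s)$ has rank two for every $s\in\mathbb C$. For real $s$ with $|s|$ large, no nonzero solution of $u''''+s^2u=0$ that decays as $x\to+\infty$ satisfies $B(s)Ju=0$.

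Every constant $B$ of rank two qualifies. To see this, set $\pi_{ij}=\det(B_i,B_j)$ and, throughout the paper, $\kappa=\sqrt{|s|/2}$. The determinant of $BJ$ on the solutions $e^{\kappa(-1\pm i)x}$ is a nonzero multiple of
$$\pi_{01}-2\kappa\pi_{02}+2\kappa^2(\pi_{03}+\pi_{12})-4\kappa^3\pi_{13}+4\kappa^4\pi_{23}. \tag{3}$$
If this vanished identically, the Plücker relation $\pi_{01}\pi_{23}-\pi_{02}\pi_{13}+\pi_{03}\pi_{12}=0$ would make all minors zero.

The Schrödinger system of length $\ell_S$ is
$$v_t=-iv_{xx},\qquad v_x(t,0)=0, \tag{4}$$
with the complex input $v(t,\ell_S)$.

### B. Equivalence Problem

For a beam, let $A(f,g)=(g,-Lf-bg)$. Let $\mathcal X$ consist of the real smooth pairs $z=(f,g)$ such that every $A^nz$, $n\ge0$, satisfies the conditions at $x=0$, with $\partial_t$ read as $A$. For (4), let $A=-i\partial_x^2$, and let $\mathcal X$ consist of the complex smooth functions whose odd derivatives vanish at $0$. All these spaces carry the $C^\infty$ topology.

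**Definition.** A *connection* from $(\mathcal X,A)$ to $(\tilde{\mathcal X},\tilde A)$ is a continuous real-linear map $T$ with $TA=\tilde AT$. It is an *equivalence* if it has a continuous inverse.

A connection sends smooth trajectories to smooth trajectories. The new inputs are traces of $Tz$, so feedback is included in the definition. The map $(f,g)\mapsto g-if''$ for the sliding beam is a connection. A backstepping transformation with smooth Volterra kernels is an equivalence, because the kernel equations do not involve the actuated end.

Our problem is to decide which connections exist.

## III. Structure of the Connections

Beam states are complexified when needed. We write $X\lesssim Y$ if $X\le C(1+|s|)^nY$ for some $C,n$, and $X\approx Y$ if this holds both ways. A function is *flat* on a set if all its derivatives, including the function itself, vanish there.

We use two consequences of the Phragmén–Lindelöf principle [16].

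- **(E1)** An entire function of order less than one with polynomial growth on the real axis is a polynomial.
- **(E2)** An entire function of exponential type vanishes if it is $O(|k|^ne^{a|k|})$ on a ray and $O(|k|^ne^{a'|k|})$ on the opposite ray, with $a+a'<0$.

### A. Exponential Solutions

For a cantilever, put $P(s)=L+sb+s^2$. Let $u=\Phi(s)\xi$ solve $P(s)u=0$ and the end conditions, where $\xi=(u'',u''')^\top(0)$ in case (C) and $\xi=(u,u')^\top(0)$ in case (F). The function $\Phi$ is entire in $s$, of order at most $1/2$.

We call $(u,su)$ an *exponential state*. By the equation and interpolation, every Sobolev norm of $u$ on an interval is $\lesssim$ its $L^2$ norm there.

Write $s=ik^2$. We use the Birkhoff–Tamarkin asymptotics [17], [18]. In each translate of a sector $j\pi/4\le\arg k\le(j+1)\pi/4$, for large $|k|$, there are solutions $e_\omega$ of $P(s)u=0$, indexed by $\omega^4=1$, such that uniformly in $x$
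$$\partial_x^ne_\omega=(\omega k)^ne^{\omega kx}\big(1+O(1/k)\big),\qquad 0\le n\le3.$$
They can be chosen so that the last factor has an expansion in $1/k$ to any prescribed order.

**Lemma 1.** *For real $s$ with $|s|$ large and $0<x_0\le\ell$,*
$$\|\Phi(s)\xi\|_{L^2(0,x_0)}\approx e^{\kappa x_0}|\xi|. \tag{5}$$
*As $k\to+\infty$, there is a function $m(k)\sim k+m_0+m_1k^{-1}+\cdots$ such that*
$$e^{k\ell}|m\xi_1+\xi_2|\lesssim\|\Phi(ik^2)\xi\|_{L^2(0,\ell)}, \tag{6}$$
$$\psi:=\Phi(ik^2)(1,-m)^\top=c_k\big[\cos kx-\sin kx+\sigma e^{-kx}+O(1/k)\big]. \tag{7}$$
*Here $(\sigma,c_k)=(-1,-1/(2k^2))$ in case (C) and $(\sigma,c_k)=(1,1/2)$ in case (F).*

*Proof.* For real $s$, two of the $e_\omega$ grow like $e^{\kappa x}$ and two decay. On the decaying pair, the normalized determinant of the end conditions tends to a nonzero multiple of $\omega_1-\omega_2$. So the coefficients of the growing pair in $\Phi\xi$ have size $\approx|\xi|$. The Cauchy data at $x_0$ then give (5).

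For $k\to+\infty$, the coefficient of $e_1$ in $u$ is, to leading order, $\frac14\sum_{n=0}^3k^{-n}u^{(n)}(0)$. It therefore equals $m\xi_1+\xi_2$ times a factor of size $\approx1$, with $m=k+O(1)$. The Cauchy data at $\ell$ give (6). The solution $\psi$ contains no $e_1$, and its Cauchy data at $0$ give (7).

By (6) and (7), different choices of the $e_\omega$ change $m$ by an exponentially small amount. Hence $m$ has a well-defined expansion to all orders. ∎

Let $A_0$ be the cantilever generator in the energy space, a subspace of $H^2\times L^2$, with the added conditions $f(\ell)=f'(\ell)=0$. Then $D(A_0^\infty)\subset\mathcal X$. Define the bilinear form
$$\langle(f,g),(f^*,g^*)\rangle=\int_0^\ell\big[fg^*+(g+bf)f^*\big]dx .$$

**Lemma 2.** *There are generalized eigenvectors $z_n,z_n^*$ of $A_0$, whose Sobolev norms grow at most polynomially in $n$, such that*
$$z=\sum_n\langle z,z_n^*\rangle z_n\quad\text{in }C^\infty,\qquad z\in D(A_0^\infty). \tag{8}$$
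*For large $n$ we have $z_n=(u_n,s_nu_n)$, with $\|u_n\|_{L^2}=1$, $\operatorname{Re}s_n$ bounded and $|s_n|\asymp n^2$. Moreover, exponential states span a dense subspace of $\mathcal X$.*

*Proof.* The operator $A_0$ is a bounded perturbation of a skew-adjoint operator with compact resolvent. The large eigenvalues of the latter are simple and equal $\pm i\big((n+\mathrm{const})\pi/\ell\big)^2+O(1)$ [18].

By a Neumann series, the resolvent of $A_0$ is uniformly bounded for large real $s$ and on large circles about $0$ through the middles of the gaps. The large eigenvalues of $A_0$ are simple, stay within a bounded distance of the unperturbed ones, and have uniformly bounded Riesz projections. Integrate
$$(s-A_0)^{-1}z=s^{-1}z+s^{-2}A_0z+s^{-2}(s-A_0)^{-1}A_0^2z$$
over those circles. This shows that $z$ is the sum of its projections. Applying the same argument to each $A_0^jz$ gives convergence in $C^\infty$.

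The form $\langle\cdot,\cdot\rangle$ is nondegenerate, and $A_0$ is symmetric for it. So distinct root spaces are orthogonal, and each has a pair of dual bases. For large $n$, $z_n^*$ is the Riesz projection of $(0,\bar u_n)$, so it is bounded in energy. This proves (8) and the growth bounds.

For density, extend the coefficients and a given $z\in\mathcal X$ smoothly to $[0,2\ell]$, with $z=0$ near $2\ell$. Apply (8) there and restrict to $[0,\ell]$. Every generalized eigenvector is a combination of $s$-derivatives of exponential states, and so lies in their closed span. ∎

### B. Reduction to a Polynomial Matrix

Tildes refer to a second cantilever, and we set $\delta b=\tilde b-b$ and $\delta q=\tilde q-q$. A connection preserves the equation $Az=sz$. It therefore sends the exponential state of $\Phi(s)\xi$ to that of $\tilde\Phi(s)M(s)\xi$, for some $2\times2$ matrix $M(s)$.

**Lemma 3.** *Let $T$ be a connection between cantilevers of equal length.*

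*(a) $M$ is a real polynomial matrix. As formal Laurent series in $1/k$,*
$$M(ik^2)(1,-m)^\top=h\,(1,-\tilde m)^\top,\qquad h=M_{11}-M_{12}m. \tag{9}$$

*(b) Suppose that $T$ is an equivalence and that the beams have the same $p$ and the same end conditions. Then $M$ is a nonzero constant multiple of $I$, and $\delta b,\delta q$ are flat at $0$.*

*Proof.* (a) By continuity of $T$, the matrix $M$ is entire of order at most $1/2$, and $\|\tilde\Phi M\xi\|\lesssim\|\Phi\xi\|$. It is real on the real axis, where (5) gives $|M|\lesssim1$. By (E1) it is a polynomial. Since $\|\psi\|\lesssim1$, estimate (6) for the second beam gives (9).

(b) Part (a) applies to $T^{-1}$, so $\det M$ is a nonzero constant. For a formal series $F$, let $F^\sharp$ be obtained by conjugating its coefficients and replacing $k$ by $ik$. This operation fixes $M(ik^2)$, and $m^\sharp=ik+O(1)$. Taking the determinant of (9) together with its image gives
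$$(m-m^\sharp)\det M=hh^\sharp(\tilde m-\tilde m^\sharp).$$
Both differences have degree one in $k$, so $h$ has degree zero. Now $h-h^\sharp=-M_{12}(m-m^\sharp)$ forces $M_{12}=0$. Thus $M_{11}$ and $M_{22}$ are constants.

Normalize $M_{11}=1$. Then $M_{21}=M_{22}m-\tilde m$ is a polynomial in $k^2$ of degree at most one in $k$. Hence $M_{22}=1$, and $m-\tilde m=M_{21}$ is constant.

Next, use the Lagrange bracket
$$[u,\chi]=(u'''+pu')\chi-u''\chi'+u'\chi''-u(\chi'''+p\chi')$$
with $\chi=\tilde e_{-1}$. We have $[\psi,\chi]'=(\delta q+s\,\delta b)\psi\chi$ and $[\tilde\psi,\chi]'=0$. Both brackets are exponentially small at $\ell$.

At $0$, the function $\psi-\tilde\psi$ has the Cauchy data of $(\tilde m-m)\Phi(0,1)^\top$. The bracket $[\Phi(0,1)^\top,\chi](0)$ is asymptotic to $1$ in case (C) and to $k^2$ in case (F). Therefore
$$\tilde m-m=-\frac{\sigma+O(1/k)}{2k^2}\,\mathcal I(k)+O(k^{-\infty}),$$
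where
$$\mathcal I(k)=\int_0^\ell(\delta q+ik^2\delta b)\big[\cos kx-\sin kx+\sigma e^{-kx}+O(1/k)\big]e^{-kx}dx .$$
Since $\mathcal I=O(k)$, the constant $M_{21}$ is zero. So $M=I$ and $\mathcal I=O(k^{-\infty})$.

Suppose that $\delta b$ and $\delta q$ are not both flat at $0$. Take the least $n\ge-2$ for which $\delta q^{(n)}(0)$ or $\delta b^{(n+2)}(0)$ is nonzero, omitting the former when $n<0$. Then
$$\mathcal I=k^{-n-1}\big(I_n\,\delta q^{(n)}(0)+iI_{n+2}\,\delta b^{(n+2)}(0)\big)+O(k^{-n-2}),$$
where
$$I_j=\frac1{j!}\int_0^\infty r^j(\cos r-\sin r+\sigma e^{-r})e^{-r}dr=2^{-j/2}\Big(\cos\frac{(j+2)\pi}4+\sigma2^{-1-j/2}\Big).$$
The cosine is zero or has modulus at least $2^{-1/2}$, so $I_j\ne0$ for every $j\ge0$. Since $\delta b$ and $\delta q$ are real, the leading term of $\mathcal I$ is nonzero. This is a contradiction. ∎

### C. Backstepping Form of an Equivalence

Assume the hypotheses of Lemma 3(b). Rescale so that $\ell=1$ and $M=I$. Let $T_1$ be the first component of $T$, and set
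$$\Omega=\{0\le y\le x<1\},\quad\Gamma_0=\Omega\cap\{y=0\},\quad\Gamma_1=\Omega\cap\{y=x\},\quad D_\pm=\partial_x\pm\partial_y .$$

**Lemma 4.** *There are real $K,N\in C^\infty(\Omega)$, flat at the origin, such that on $D(A_0^\infty)$*
$$T_1(f,g)(x)=f(x)+\int_0^x\big[K(x,y)f(y)+N(x,y)(g+bf)(y)\big]dy. \tag{10}$$
*As functions of $y$, both kernels satisfy the end conditions on $\Gamma_0$. In $\Omega$,*
$$(\tilde L_x-L_y)N+(\tilde b(x)-b(y))K=0, \tag{11}$$
$$(\tilde L_x-L_y)K+b(y)\tilde L_xN-\tilde b(x)L_yN=0. \tag{12}$$
*On $\Gamma_1$,*
$$N=D_-N=K=0,\qquad D_-K=-\tfrac1{16}(D_-^2N)^2. \tag{13}$$

*Proof.* Intertwining gives $\mathcal E(T_1)=0$, where $\mathcal E(S)=\tilde LS+\tilde bSA+SA^2$. For $S(f,g)=\mathcal Kf+\mathcal N(g+bf)$, a direct computation gives
$$\mathcal E(S)(f,g)=(\tilde L\mathcal N-\mathcal NL+\tilde b\mathcal K-\mathcal Kb)g+(\tilde L\mathcal K-\mathcal KL+\tilde L\mathcal Nb-\tilde b\mathcal NL)f. \tag{14}$$

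*Step 1: an approximate transformation.* We make both operators in (14) vanish as formal series, with
$$\mathcal K=I+\sum_{j\ge2}\alpha_j(x)\partial^{-j},\qquad\mathcal N=\sum_{j\ge3}\beta_j(x)\partial^{-j}.$$
Here $\partial^{-j}$ stands for the kernel $(x-y)^{j-1}/(j-1)!$.

Compare coefficients of $\partial^{3-j}$. The first operator determines $4\beta_j'$ from $\delta b$, the $\beta_l$ with $l<j$, and the $\alpha_l$ with $l\le j-3$. The second determines $4\alpha_j'$ from $\delta q$, the $\alpha_l$ with $l<j$, and the $\beta_l$ with $l\le j+1$. These expressions are linear in the listed functions and their derivatives.

Solve in the order $\beta_3,\alpha_2,\beta_4,\alpha_3,\dots$, with zero values at $x=0$. By Lemma 3, every coefficient is flat at $0$. The first two equations are $4\beta_3'=-\delta b$ and $4\alpha_2'=\beta_3\,\delta b$. Hence $\alpha_2=-\beta_3^2/2$, which yields (13) for these series.

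Borel's construction gives smooth kernels, flat on $x=0$, with these Taylor series on the diagonal. Multiply them by a cutoff in $y/x$ that equals one near $y=x$ and vanishes for $y\le x/2$. Call the results $K^a,N^a$, and let $T^a$ be the corresponding map (10). Then
$$\mathcal E(T^a)(f,g)=\int_0^x(R_1f+R_2g)\,dy,$$
where $R_1,R_2$ are smooth on $\overline\Omega$ and flat on $y=0$ and on $y=x$.

*Step 2: the remainder has smooth kernels.* For an exponential state, $d=(T_1-T^a)(u,su)$ satisfies
$$\tilde P(s)d=-\int_0^x(R_1+sR_2)u\,dy. \tag{15}$$
Its Cauchy data at $0$ vanish because $M=I$. The right side is flat at $0$, hence so is $d$. By density, $(T_1-T^a)z$ and $T_1z-f$ are flat at $0$ for every $z=(f,g)\in\mathcal X$.

Let $d_n=(T_1-T^a)z_n$ with $n$ large. By conjugation we may assume $\operatorname{Im}s_n>0$. Then $s_n=ik^2$ with $\operatorname{Re}k\asymp n$ and $\operatorname{Im}k$ bounded. In (15), substitute $u=-Lu/(s^2+sb)$ and integrate by parts repeatedly. This shows that the right side is $O(n^{-\infty})$ in $C^\infty[0,1]$.

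Apply variation of constants, integrating the $\tilde e_1$ component from $x=1$ and the other three from $x=0$. This gives a particular solution of size $O(n^{-\infty})$. Its difference from $d_n$ is a combination of the $\tilde e_\omega$. All four coefficients are $O(n^{-\infty})$, by the Cauchy data at $0$. The coefficient of $\tilde e_1$ is also $\lesssim e^{-\operatorname{Re}k}$, because the Sobolev norms of $d_n$ are $\lesssim1$.

Thus $d_n=O(n^{-\infty})$ in $C^\infty[0,x_1]$ for every $x_1<1$. Write $z_n^*=(f_n^*,g_n^*)$. By (8), $T_1-T^a$ has the kernels
$$K^r=\sum_nd_n(x)g_n^*(y),\qquad N^r=\sum_nd_n(x)f_n^*(y).$$
They are smooth on $[0,1)\times[0,1]$, flat on $x=0$, and satisfy the end conditions at $y=0$. They are real because $T_1-T^a$ is real.

*Step 3: the remainder is triangular.* Let $z\in C_c^\infty(x_0,1)^2$. For real $s$ with $|s|$ large, put $Z=(s-A_0)^{-1}z$, which is bounded in $C^\infty$. On $(0,x_0)$ its first component equals $\Phi(s)\xi(s)$ for some $\xi(s)$. By (5) for both beams, $\|\tilde\Phi\xi\|_{L^2(0,x_0)}\lesssim1$.

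The function $V=T_1Z-\tilde\Phi\xi$ has zero Cauchy data at $0$, by Step 2, and solves
$$\tilde P(s)V=(s+\tilde b)T_1z+T_1Az .$$
So $V$ extends to an entire function of $s$ of order at most $1/2$. By (E1), its restriction to $(0,x_0)$ is a polynomial in $s$. But $\tilde P(s)$ raises the degree by two, while the right side has degree at most one. Hence $V=0$ and $T_1z=0$ on $(0,x_0)$.

It follows that $K^r=N^r=0$ for $y>x$, so these kernels are flat on the diagonal. Then $K=K^a+K^r$ and $N=N^a+N^r$ satisfy (10) and (13). Applying (14) to compactly supported states gives (11) and (12). ∎

### D. Weighted Estimates on the Kernel Domain

Let $\varphi(x+iy)$ map the square $|x|,|y|<1$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, it maps $\Omega$ onto the sector $0\le\arg\varphi\le\pi/4$.

Fix $\varrho<1$. Let $\mathcal C$ consist of the smooth functions on $\Omega$ that are flat at the origin and vanish where $|\varphi|\ge\varrho$. For $\tau\in\{\frac32,\frac52,\dots\}$, define
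$$\|f\|_\Omega^2=\iint_\Omega\frac{|f|^2}{|\varphi|^{2\tau}}\frac{dx\,dy}{x^2},\qquad\|f\|_{\Gamma_j}^2=\int_{\Gamma_j}\frac{|f|^2}{|\varphi|^{2\tau}}\frac{dx}{x}.$$
Put $\|f\|_*=\|f\|_\Omega+\|f\|_{\Gamma_0}+\|f\|_{\Gamma_1}$ and $\bar\partial=\partial_x+i\partial_y$. Flatness makes these norms finite on $\mathcal C$.

**Lemma 5.** *There are constants $C$ and $\lambda<1$, independent of $\tau$, such that for all $f\in\mathcal C$ and all eighth roots of unity $\mu,\nu$,*
$$\|f\|_*\le C\tau^{-1/2}\|\nabla f\|_\Omega, \tag{16}$$
$$\|f\|_*\le C\big(\|\bar\partial f\|_\Omega+\|\operatorname{Re}\mu f\|_{\Gamma_0}+\|\operatorname{Re}\nu f\|_{\Gamma_1}\big), \tag{17}$$
$$\|f\|_\Omega\le C\big(\|D_+f\|_\Omega+\|f\|_{\Gamma_0}\big),\qquad\|f\|_\Omega\le C\big(\|D_-f\|_\Omega+\|f\|_{\Gamma_1}\big), \tag{18}$$
$$\|f\|_{\Gamma_0}\le C\|D_-f\|_\Omega+\lambda^\tau\|f\|_{\Gamma_1}. \tag{19}$$

*Proof.* On $\Omega\cap\{|\varphi|\le\varrho\}$ we have $|\varphi|\asymp x$ and $|\varphi'|\asymp1$. Use the coordinates $r+i\theta=\log\varphi$. Uniformly in $\tau$, the norms are equivalent to the $L^2$ norms of $e^{-\tau r}f$ on the strip $0\le\theta\le\pi/4$ and on its sides. The inequality $\tau\|e^{-\tau r}f\|\le\|e^{-\tau r}\partial_rf\|$ and the trace inequality in $\theta$ give (16).

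For (17), put $H=\mu\varphi^{-\tau}f$. The right side controls $(\partial_r+i\partial_\theta)H$ in the strip, $\operatorname{Re}H$ at $\theta=0$, and $\operatorname{Re}(e^{i\gamma}H)$ at $\theta=\pi/4$. Here $e^{i\gamma}=\nu\mu^{-1}e^{i\tau\pi/4}$, so $\gamma\in\frac\pi8+\frac\pi4\mathbb Z$.

Take the Fourier transform in $r$. For $\eta\ge0$, set $U=\hat H(\eta,\cdot)$ and $V=\overline{\hat H(-\eta,\cdot)}$. The controlled quantities become
$$U'+\eta U,\quad V'-\eta V,\quad(U+V)(0),\quad(e^{i\gamma}U+e^{-i\gamma}V)(\pi/4).$$
Integrate $U$ forward from $0$ and $V$ backward from $\pi/4$. Both propagators are bounded by one. The resulting linear system for $U(0)$ and $V(\pi/4)$ has determinant $e^{-i\gamma}-e^{-\pi\eta/2}e^{i\gamma}$. Its imaginary part has modulus at least $\sin(\pi/8)$. So $\sup_\theta(|U|+|V|)$ is bounded by the data, uniformly in $\eta$. Plancherel's theorem gives (17).

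The sublevel sets of $|\varphi|$ are convex, because a conformal map of the disc onto a convex domain sends concentric discs to convex sets [19]. They are also symmetric in both diagonals of the square. Hence $D_\pm|\varphi|\ge0$ in $\Omega$, and $W=|\varphi|^{-2\tau}/x$ satisfies $D_\pm W\le-W/x$. Integrating $D_\pm(|f|^2W)$ over $\Omega$ and using Cauchy–Schwarz gives (18).

Finally,
$$f(x,0)=f(x/2,x/2)+\int_0^{x/2}D_-f(x/2+r,x/2-r)\,dr .$$
Along this segment $|\varphi|$ is nondecreasing. It is strictly increasing, since it is real analytic along the whole chord and tends to $1$ at its ends. The ratio $|\varphi((1+i)x/2)|/\varphi(x)$ is therefore less than one, and it tends to $2^{-1/2}$ as $x\to0$. Its supremum $\lambda$ over $\varphi(x)\le\varrho$ is thus less than one. Taking norms and applying Cauchy–Schwarz to the integral gives (19). ∎

## IV. Equivalence Analysis

### A. Feedback Rigidity

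**Theorem 1.** *Let two cantilevers (1) have smooth coefficients, the same length, the same $p$ and the same end conditions. If $T$ is an equivalence between them, then $\tilde b=b$ and $\tilde q=q$ on $[0,\ell]$, and $T$ is a multiple of the identity.*

*Proof.* Normalize as in Section III-C. We show that the kernels of Lemma 4 vanish.

Fix $0<\varrho'<\varrho<1$. Multiply $K$ and $N$ by a smooth cutoff equal to one for $|\varphi|\le\varrho'$ and zero for $|\varphi|\ge\varrho$, and keep the same names. The relations of Lemma 4 and their derivatives then hold up to bounded errors supported in $\varrho'\le|\varphi|\le\varrho$. Put
$$X=\sum_{|\alpha|\le4}\|\partial^\alpha N\|_\Omega,\qquad Y=\sum_{|\alpha|\le3}\|\partial^\alpha K\|_\Omega,\qquad E=\tau^{-1/2}(X+Y)+(\varrho')^{-\tau}.$$
Write $F\simeq F'$ on $\Omega$, $\Gamma_0$ or $\Gamma_1$ if the corresponding norm of $F-F'$ is at most $CE$, with $C$ independent of $\tau$. By (16), derivatives of $N$ of order at most three and of $K$ of order at most two are $\simeq0$ on all three sets.

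Let $\Pi=\partial_x^4-\partial_y^4$. For a real function $G$ and $\omega^4=1$, define
$$G_\omega=\sum_{j=0}^3\omega^j\partial_x^{3-j}\partial_y^jG .$$
Then $D_-G_1=D_+G_{-1}=\bar\partial G_{-i}=\Pi G$, and
$$G_1=\tfrac12(D_+^3+D_+D_-^2)G,\qquad G_{-i}=\tfrac12\big((1-i)D_+^2D_-+(1+i)D_+D_-^2\big)G. \tag{20}$$

*Step 1: the kernel $N$.* Set $F_\omega=\partial_xN_\omega$. By (11), $\Pi N\simeq0$ on $\Omega$ and on $\Gamma_1$, and $\partial_x\Pi N\simeq0$ on $\Omega$. Hence
$$D_-F_1\simeq D_+F_{-1}\simeq\bar\partial F_{-i}\simeq0\quad\text{on }\Omega. \tag{21}$$

Write $F_\omega=\sum_{j=0}^3\omega^jc_j$ with $c_j=\partial_x^{4-j}\partial_y^jN$. Differentiate the end conditions along $\Gamma_0$. This gives $c_0\simeq c_1\simeq0$ in case (C), and $c_2\simeq c_3\simeq0$ in case (F). In both cases,
$$\operatorname{Re}\big((1+i)F_{-i}\big)\simeq\sigma F_1,\qquad\operatorname{Re}\big((1-i)F_{-i}\big)\simeq\sigma F_{-1}\quad\text{on }\Gamma_0. \tag{22}$$

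The field $D_+$ is tangent to $\Gamma_1$, so (13) gives $D_+^4N=D_+^3D_-N=0$ there. Also $D_+D_-^3N=2\Pi N\simeq0$ there. Applying $\partial_x=(D_++D_-)/2$ to (20), we get
$$F_{-i}\simeq2F_1\simeq\tfrac12D_+^2D_-^2N\quad\text{on }\Gamma_1. \tag{23}$$
In particular, $\operatorname{Re}(iF_{-i})\simeq0$ on $\Gamma_1$.

Now (17) and (19) yield
$$\|F_{-i}\|_*\le C\big(E+\|F_1\|_{\Gamma_0}\big),\qquad\|F_1\|_{\Gamma_0}\le CE+C\lambda^\tau\|F_{-i}\|_* .$$
For large $\tau$, it follows that $\|F_{-i}\|_*\le CE$. By (18) and (21)–(23), also $\|F_{\pm1}\|_\Omega\le CE$.

Since $F_i=\overline{F_{-i}}$, all four $c_j$ are now $\simeq0$ on $\Omega$. The remaining fourth derivative satisfies $\partial_y^4N\simeq\partial_x^4N$. Therefore
$$X\le CE,\qquad D_+^2D_-^2N\simeq0\quad\text{on }\Gamma_1. \tag{24}$$

*Step 2: the kernel $K$.* Now set $F_\omega=K_\omega$. By (12) and (24), $\Pi K\simeq0$ on $\Omega$, so (21) holds. The end conditions give (22) as before.

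On $\Gamma_1$, relations (13) and (24) give $D_+^3K=0$ and
$$D_+^2D_-K\simeq-\tfrac18\big[(D_+D_-^2N)^2+(D_-^2N)(D_+^2D_-^2N)\big]\simeq0 .$$
Here we used that the derivatives of $N$ are bounded functions independent of $\tau$. By (20), $F_{-i}\simeq(1+i)F_1$, so $\operatorname{Re}((1+i)F_{-i})\simeq0$ on $\Gamma_1$. The application of (17)–(19) in Step 1 can thus be repeated, and it gives $Y\le CE$.

*Step 3: conclusion.* We have $X+Y\le C\tau^{-1/2}(X+Y)+C(\varrho')^{-\tau}$. Hence $X+Y\le C(\varrho')^{-\tau}$ for large $\tau$. Letting $\tau\to\infty$ forces $K=N=0$ where $|\varphi|<\varrho'$. Since $\varrho'<1$ was arbitrary, the original kernels vanish on $\Omega$.

Equation (14) with $\mathcal K=I$ and $\mathcal N=0$ now gives $\delta b=\delta q=0$. Since $M=I$, the map $T$ fixes every exponential state. By Lemma 2, $T=I$. ∎

**Corollary 1.** *(a) If a cantilever with $b\equiv0$ is equivalent to another cantilever, then $\tilde b\equiv0$. The length, the smooth coefficients $\tilde p,\tilde q$, and the end conditions (C) or (F) of the second beam are arbitrary.*

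*(b) For any cantilever and any real $c\ne0$, the systems $(\mathcal X,A)$ and $(\mathcal X,A-c)$ are not equivalent.*

*Proof.* (a) Let $R(f,g)=(f,-g)$, and let $A_{[b]}$ denote the beam operator with damping $b$. Then $RA_{[b]}R=-A_{[-b]}$. If $T$ is the given equivalence, $RTR$ is an equivalence from the same undamped beam to the beam $(-\tilde b,\tilde p,\tilde q)$. So the beams $(\pm\tilde b,\tilde p,\tilde q)$ are equivalent, and Theorem 1 gives $\tilde b=-\tilde b$.

(b) The map $(f,g)\mapsto(f,g-cf)$ is an equivalence from $(\mathcal X,A-c)$ to the cantilever $(b+2c,\,p,\,q+bc+c^2)$. Apply Theorem 1. ∎

Part (b) also applies in the real energy space. Realize $A$ there with no condition at $x=\ell$. A bounded similarity between $A$ and $A-c$ would preserve $\bigcap_nD(A^n)=\mathcal X$ and would restrict to an equivalence. So the finite-dimensional shift property recalled in Section I fails for every two-input cantilever.

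### B. Connections with the Schrödinger Equation

For the uniform beam (2), define
$$\Delta(s)=\det(B_0+isB_2,\;B_1+isB_3).$$
This is the determinant of the end conditions on $\cos kx$ and $k^{-1}\sin kx$. The polynomial $\bar\Delta$ with conjugate coefficients is their determinant on $\cosh kx$ and $k^{-1}\sinh kx$.

**Theorem 2.** *Let the uniform beam (2) satisfy Assumption 1.*

*(a) If $\Delta\equiv0$, there are nonzero connections in both directions between (2) and (4) with $\ell_S=1$.*

*(b) If $\Delta\not\equiv0$, every connection from (4) to (2) is zero, for every $\ell_S>0$. A nonzero connection from (2) to (4) exists if and only if $\ell_S\le1/2$.*

*(c) For constant $B$, we have $\Delta\equiv0$ exactly when the end conditions are equivalent to*
$$\alpha u+\beta u_x=0,\qquad\alpha u_{xx}+\beta u_{xxx}=0$$
*for some real $(\alpha,\beta)\ne(0,0)$.*

*Proof.* (a) Choose a nonzero polynomial row $r(s)$ that annihilates $B_0-isB_2$ and $B_1-isB_3$. Put $\alpha=rB_2$ and $\beta=rB_3$. These are not both zero, since $B$ has rank two.

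With $v=u_t-iu_{xx}$, the identity $r(\partial_t)B(\partial_t)Ju=0$ says that $V=\alpha(\partial_t)v+\beta(\partial_t)v_x$ vanishes at $0$. So $V_x$ solves (4). Since $\partial_tv=-iv_{xx}$, the function $V_x$ is a nonzero differential operator in $x$ applied to $v$. This is a nonzero connection.

For the other direction, choose polynomials $(\alpha,\beta)\ne0$ with $(B_0+isB_2)\alpha+(B_1+isB_3)\beta=0$. If $v$ solves (4), then $\alpha(\partial_t)v+\beta(\partial_t)\int_0^xv$ solves (2). Its real part defines a nonzero connection.

(b) *From (4) to (2).* For a connection $T$, the map $T^cv=Tv-iT(iv)$ is complex-linear and intertwining. Write $T^c\cos kx=(u_k,su_k)$. The function
$$a(k)=(k^3u_k+k^2u_k'+ku_k''+u_k''')(0)$$
is entire of exponential type. It equals $4k^3$ times the coefficient of $e^{kx}$ in $u_k$. The same expression evaluated at $x=1$ equals $e^ka(k)$.

For real $k$, continuity of $T$ therefore gives $|a(k)|\lesssim\min(1,e^{-k})$. By (E2), $a\equiv0$. Since $u_k$ is even in $k$, it contains no $e^{-kx}$ either. So $u_k$ is a combination of $\cos kx$ and $\sin kx$ that satisfies the end conditions. As $\Delta\not\equiv0$, it vanishes for all $k$. The functions $\cos kx$ span a dense subspace of the state space of (4), so $T=0$.

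*Density of exponential states for (2).* Let a continuous functional $\Lambda$ vanish on these states, and extend it to $C^\infty[0,1]^2$. On all solutions of $u''''+s^2u=0$, it has the form
$$\Lambda(u,su)=r(s)B(s)Ju .$$
The row $r$ is entire of order at most $1/2$, because $B$ has a polynomial right inverse.

For real $s$, test with the two decaying exponentials. Their determinant is a nonzero polynomial in $\kappa$ on each half-axis, by Assumption 1. So $|r|\lesssim1$, and $r$ is a polynomial by (E1).

The pairs $(e^{\zeta x},\pm i\zeta^2e^{\zeta x})$, $\zeta\in\mathbb C$, span a dense subspace of $C^\infty[0,1]^2$. Hence $\Lambda$ is the functional $r(\partial_t)B(\partial_t)Ju$, which vanishes on $\mathcal X$. This proves density.

*From (2) to (4).* Let $\ell_S>1/2$, and extend $T$ complex-linearly. By Cramer's rule, there are polynomials $\alpha(k),\beta(k)$ such that
$$u_k=\bar\Delta(s)e^{ikx}+\alpha(k)\cosh kx+\beta(k)k^{-1}\sinh kx$$
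satisfies the end conditions. Then $T(u_k,su_k)=F(k)\cos kx$, with $F$ entire of exponential type.

On the imaginary $k$-axis the last two terms of $u_k$ grow only polynomially. Continuity of $T$ gives, as $\eta\to+\infty$,
$$|F(i\eta)|\lesssim e^{-\ell_S\eta},\qquad|F(-i\eta)|\lesssim e^{(1-\ell_S)\eta}.$$
Since $1-2\ell_S<0$, (E2) gives $F\equiv0$. For all but finitely many $s$, the functions $u_{\pm k}$ span the solutions that satisfy the end conditions. By continuity in $s$ and density, $T=0$.

If $\ell_S\le1/2$, set $v=u_t-iu_{xx}$. Then $v(t,\ell_S+x)+v(t,\ell_S-x)$ solves (4), which gives a nonzero connection.

(c) We have $\Delta=\pi_{01}+is(\pi_{03}-\pi_{12})-s^2\pi_{23}$. It vanishes identically exactly when $\pi_{01}=\pi_{23}=0$ and $\pi_{03}=\pi_{12}$. The Plücker relation then reads $\pi_{02}\pi_{13}=\pi_{03}^2$. So $(\pi_{02},\pi_{03},\pi_{13})$ is proportional to some $(\alpha^2,\alpha\beta,\beta^2)$. These are the minors of the stated conditions. ∎

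The next result does not assume invertibility.

**Theorem 3.** *(a) Consider any cantilever of length $\ell$ with smooth coefficients. Every connection from it to (4) with $\ell_S\ge\ell$ is zero. Every connection from (4) to it with $\ell_S\le\ell$ is zero.*

*(b) Consider two cantilevers of equal length, both with $p=0$ and, in case (F), $a_1=a_2=a_3=0$. Suppose $b=q=0$, and let $\tilde b,\tilde q$ be constants, not both zero. Then every connection from the first to the second is zero.*

*Proof.* (a) A connection to (4) sends the exponential state of $\Phi\xi$ to $(r(s)\xi)\cos kx$, where the row $r$ is entire of order at most $1/2$. By (5) and (E1), $r$ is a polynomial.

Take $s=-ik^2$ with $k\to+\infty$. The solution $\bar\psi$ is bounded, while its image is a multiple of $\cosh kx$. Hence $r_1(-ik^2)-\overline{m(k)}\,r_2(-ik^2)=O(k^{-\infty})$. If nonzero, the first term has even degree in $k$ and the second has odd degree. So $r=0$, and $T=0$ by Lemma 2.

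In the other direction, $T^c\cos kx$ is the exponential state of $\Phi(s)r(s)$. The column $r$ is a polynomial, again by (5) and (E1). By (6), $mr_1+r_2=O(k^{-\infty})$. The same parity argument gives $r=0$, and so $T=0$.

(b) Here $m=k$ and $\tilde m=(k^4-i\tilde bk^2-\tilde q)^{1/4}$. If $h\ne0$ in (9), then $\tilde m$ is rational. Its fourth power is a polynomial, so $\tilde m=k+\mathrm{const}$. This forces $\tilde b=\tilde q=0$, which is excluded.

Thus $M(ik^2)(1,-k)^\top=0$. Separating even and odd powers of $k$ gives $M=0$, and $T=0$ by Lemma 2. ∎

## V. Illustrative Examples

*The target of the ES design.* For a sliding end, backstepping maps $v=u_t-iu_{xx}$ to a solution of $w_t=-iw_{xx}-cw$ with $c>0$. Then $\zeta=\operatorname{Re}w$ defines a nonzero connection into
$$\zeta_{tt}+2c\zeta_t+c^2\zeta+\zeta_{xxxx}=0,$$
the target equation of [1], [3]. With clamped or free ends, Theorem 3(b) excludes every nonzero connection into this equation, however small $c$ is.

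*Dynamic ends.* A tip mass $m_0>0$ gives $u_{xx}=0$ and $u_{xxx}=-m_0u_{tt}$. Then $\Delta=-s^2$, so the half-length limit applies. Dampers $u_{xx}=\gamma_1u_{xt}$ and $u_{xxx}=-\gamma_2u_t$, with $\gamma_1,\gamma_2>0$, give $\Delta=(\gamma_1\gamma_2-1)s^2$. A full-length connection therefore exists exactly when $\gamma_1\gamma_2=1$. In both cases Assumption 1 follows from $\pi_{23}=1$ and (3).

*The condition $\tilde p=p$ in Theorem 1 cannot be dropped.* Let $Q$ be real and smooth on $[0,1]$, with $Q=0$ on $[0,1/2]$. Consider the usual Volterra transformation from $-\partial_x^2$ to $-\partial_x^2+Q$. By domain of dependence, its kernel vanishes for $x+y\le1$. It thus intertwines the two operators on all smooth functions and preserves every end condition.

Applied to both components of the state, it is an equivalence from the uniform cantilever to the one with $\tilde L=(-\partial_x^2+Q)^2$. That beam has $\tilde p=-2Q$ and $\tilde q=Q^2-Q''$. It is undamped, as Corollary 1 requires.

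## VI. Conclusions

For the uniform two-input beam under Assumption 1, a full-length connection with the Schrödinger equation exists exactly when $\Delta\equiv0$. Among static ends, this leaves one family, which joins the hinged and sliding conditions. For smooth clamped or free beams with fixed length, axial load and end conditions, an invertible connection can change neither the damping nor the foundation stiffness.

An ES compensator for a cantilever must therefore depart from the pattern of [1], [3]. Our results do not exclude targets with nonlocal or finite-dimensional coupling terms. Nor do they exclude transformations that apply only after a condition is fixed at the actuated end, as in single-input Fredholm designs. The classification of noninvertible connections between nonuniform cantilevers is not settled here, and neither is rigidity for coefficients of finite smoothness.
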